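\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{Nonuniqueness and generic well-posedness for fractional differential variational inequalities of order between one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. We study the unforced fractional differential variational inequality ${}^C_0D_t^qy=u$, where $u(t)$ minimizes $\ip{y(t)}{\cdot}$ over a fixed convex body $K$. If $K$ is a polytope, the initial value problem has a unique solution for $0<q\le1$ and for $q=2$. We prove that this fails at every order in between: for each $q\in(1,2)$ there are a polytope in $R^3$ and initial data with a continuum of solutions. Thus the principle that analytic data restore uniqueness, familiar at order two, is false at these orders even for constant data. We also construct a convex body in $R^3$ for which uniqueness fails on an open set of initial data. On the other hand, for a Baire generic body the problem is well posed for all initial data. The solution map is lower semicontinuous exactly where the solution is unique, and in dimension at least four the bodies at which lower semicontinuity fails are dense.

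\noindent\hrulefill

\section{Introduction}

Let $J=[0,T]$, and let $\cK^n$ be the space of compact convex subsets of $R^n$ that contain $0$ in their interior, with the Hausdorff metric. For a compact convex set $K$ and $y\in R^n$, write $\SOL(K,y)$ for the set of solutions $u\in K$ of the variational inequality (VI)
\[
\ip{y}{v-u}\ge0,\quad\forall\,v\in K.
\]
The subject of this paper is the fractional differential variational inequality (FDVI)
\begin{equation}\label{FDVI}
\left\{\begin{array}{l}
{}^C_0D_t^qy(t)=u(t),\quad a.e.\ t\in J,\\
u(t)\in\SOL(K,y(t)),\quad a.e.\ t\in J,\\
y(0)=y_0,\quad y'(0)=y_1,
\end{array}\right.
\end{equation}
where $K\in\cK^n$ and $0<q\le2$. The condition on $y'(0)$ is omitted if $q\le1$. With $\phi(y)=\max_{v\in K}\ip{-y}{v}$, the equation reads ${}^C_0D_t^qy\in-\partial\phi(y)$. It is a convex gradient flow for $q=1$ and Newton's equation in a convex potential for $q=2$.

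Our starting point is the work of Wu et al.\ \cite{Wu} on the fuzzy system
\begin{equation}\label{Wu}
{}^C_0D_t^qy\in[F_{(t,y)}]_\alpha+g(t,y)u,\qquad u\in K,\quad\ip{Q(t,y)+S(u)}{v-u}\ge0\quad\forall\,v\in K,
\end{equation}
of order $q\in(1,2]$ with integral boundary conditions. They obtain existence for monotone $S$. For strongly monotone $S$, under a contraction condition, they prove that the solution map is upper semicontinuous (u.s.c.), and they ask about lower semicontinuity (l.s.c.). Strong monotonicity makes $u$ a Lipschitz function of $y$, and in that case the question has a short answer (Remark \ref{R-lsc}). The difficulty lies in the case $S=0$, where the control switches. Its basic instance is the equation in \eqref{FDVI}, obtained by taking $F$ to be the crisp zero, $g$ the identity and $Q(t,y)=y/\sqrt{1+|y|^2}$. These data satisfy (A$_1$)--(A$_6$) of \cite{Wu}. Every solution of the boundary value problem then solves \eqref{FDVI} for some $y_0,y_1$, so the first question of stability is whether $y_0,y_1$ determine the trajectory.

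Differential variational inequalities were developed systematically by Pang and Stewart \cite{PS} in 2008, and Ke et al.\ \cite{Ke} considered fractional ones in 2015. At order one, uniqueness for \eqref{FDVI} follows from monotonicity. At order two, monotonicity does not suffice, as Schatzman \cite{Sc} showed in 1978. The remedy found for impact problems is analyticity. After work of Percivale \cite{Pe}, Ballard \cite{Ba} proved in 2000 that unilaterally constrained mechanical systems have unique motions for analytic data, although not for all $C^\infty$ data. In 2003, Pogromsky et al.\ \cite{PHN} showed that an unforced linear system with one relay can lose uniqueness at relative degree three.

Orders between one and two arise in the impact of viscoelastic rods; see Petrov and Schatzman \cite{PeS}. For convolution complementarity problems, Stewart and Wendt \cite{SW} proved uniqueness at orders below one in 2007. The closest earlier result to ours is due to Stewart \cite{St}, who in 2014 gave counterexamples at orders in $(1,2)$. They rely on a specially constructed forcing term, like the $C^\infty$ counterexamples at order two. It therefore remained possible that a system with analytic data, and in particular one with no forcing and finitely many linear constraints, is uniquely solvable between orders one and two, as it is at both ends. We prove the following for every $q\in(1,2)$.
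\begin{enumerate}[(a)]
\item There are a polytope $K\subset R^3$ and initial data for which \eqref{FDVI} has a continuum of solutions. No such example exists for $q\le1$ or $q=2$ (Theorems \ref{T-int} and \ref{T-main}).
\item For a suitable convex body in $R^3$, this happens on an open set of initial data (Theorem \ref{T-open}).
\item For a generic $K\in\cK^n$, the solution is unique and depends continuously on the data. For $n\ge4$, l.s.c.\ nevertheless fails on a dense set of bodies (Theorem \ref{T-stab}).
\end{enumerate}

The cause of (a) is memory. One coordinate comes to rest after infinitely many switchings, as in Fuller's phenomenon \cite{Fu}. The fractional derivative reflects these switchings into oscillations that accumulate at the same instant from the right. The reflected oscillations turn a second relay on and off, and this relay has more than one consistent response. In this way the system produces by itself the kind of input that is prescribed in \cite{St}.

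Section 2 collects the tools. Uniqueness is treated in Section 3, nonuniqueness in Section 4 and stability in Section 5. Two examples and the conclusions follow in Sections 6 and 7.

\section{Preliminaries}

Except in Theorem \ref{T-int}, we assume $1<q<2$ and put $\gamma=q-1$. The Euclidean norm is $|\cdot|$, and $C$ denotes constants that may change from line to line. We write
\[
I^qu(t)=\frac1{\Gamma(q)}\int_0^t(t-s)^{q-1}u(s)\,ds.
\]

\begin{definition}
A mild solution of \eqref{FDVI} is a pair $(y,u)$ with $u:J\to K$ measurable, $y(t)=y_0+y_1t+I^qu(t)$ on $J$, and $u(t)\in\SOL(K,y(t))$ a.e. The term $y_1t$ is omitted if $q\le1$. The set of trajectories $y$ is denoted by $\Sigma(K,y_0,y_1)$.
\end{definition}

Since $I^q$ is injective, the trajectory determines the control. The derivative $y'=y_1+I^\gamma u$ is $\gamma$-H\"older, with a constant depending only on $q$ and a bound for $u$. We regard $\Sigma$ as a subset of $C^1(J,R^n)$. If $y$ is a trajectory, then so is $\lambda^{-q}y(\lambda t)$, with data $(\lambda^{-q}y_0,\lambda^{-\gamma}y_1)$. Hence a counterexample for one value of $T$ gives one for every $T$.

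The function $s\mapsto\phi(y(s))+\ip{u(t)}{y(s)}$ is nonnegative and vanishes at $s=t$. Therefore
\begin{equation}\label{chain}
(\phi\circ y)'(t)=-\ip{u(t)}{y'(t)}\quad a.e.
\end{equation}
We also use the classical identity, valid for bounded $w$ and $0<\gamma<1$ with the unitary Fourier transform,
\begin{equation}\label{pos}
\int_0^t\ip{w}{I^\gamma w}\,ds=\cos\frac{\pi\gamma}2\int_R|\omega|^{-\gamma}\bigl|\widehat{w1_{[0,t]}}(\omega)\bigr|^2d\omega\ge0 .
\end{equation}
Finally, for $0\le x\le1$,
\[
(1-x)^\gamma=1-\sum_{i\ge1}\beta_ix^i,\qquad(1-x)^q=\sum_{i\ge0}d_ix^i .
\]
Here $\beta_i>0$ and $\sum\beta_i=1$. Moreover $d_0=1$, $d_1=-q$, $d_i>0$ for $i\ge2$, $d_i\asymp i^{-q-1}$ for large $i$, and $\sum d_i=\sum id_i=0$.

\begin{lemma}\label{L-fix}
Let a compact interval be partitioned into finitely many measurable sets, on each of which $K(t)$ is a fixed nonempty compact convex set. Let $\mathcal U$ be the set of measurable selections of $K(\cdot)$, with the weak topology of $L^2$. Let $\mathcal Y$ be a continuous map from $\mathcal U$ to the continuous functions with the uniform norm. Then some $u\in\mathcal U$ satisfies $u(t)\in\SOL(K(t),(\mathcal Yu)(t))$ a.e.
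\end{lemma}

\noindent\textbf{Proof.} The set $\mathcal U$ is convex, compact and metrizable. Assign to $u$ the set of minimizers of $v\mapsto\int\ip{\mathcal Yu}{v}$ on $\mathcal U$. This map has nonempty convex values and a closed graph, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem \cite{Gl}. A minimizer of the integral minimizes the integrand a.e. \hfill$\Box$

\medskip
By the Arzel\`a--Ascoli theorem, $I^q$ is continuous from any such $\mathcal U$ to $C^1$.

\begin{lemma}\label{L-basic}
\begin{enumerate}[(i)]
\item The set $\Sigma(K,y_0,y_1)$ is nonempty, and every solution on $[0,t_0]\subset J$ extends to $J$.
\item If $(K_j,y_{0j},y_{1j})\to(K,y_0,y_1)$ and $y^j\in\Sigma(K_j,y_{0j},y_{1j})$, then a subsequence of $y^j$ converges to an element of $\Sigma(K,y_0,y_1)$. Thus $\Sigma$ is u.s.c.\ with compact values.
\item The set $\Sigma(K,y_0,y_1)$ is connected. If it has two elements, it has a continuum of them.
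\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) Apply Lemma \ref{L-fix} on $J$ or on $[t_0,T]$.

(ii) Along a subsequence, the controls $u^j$ converge weakly to some $u$ with values in $K$, and $y^j\to y=y_0+y_1t+I^qu$. The identities $\int(\ip{u^j}{y^j}+\phi_j(y^j))=0$ pass to the limit. The limiting integrand is nonnegative, so it vanishes a.e.

(iii) This is the usual Kneser argument. Let $\Sigma^\ep$ be the set of functions $y=y_0+y_1t+I^qu$ with $u\in K$ and $\ip uy+\phi(y)\le\ep$ a.e. These sets are compact and decrease to $\Sigma$ as $\ep\downarrow0$. Let $\pi(y)$ minimize $\ip yv+\eta|v|^2$ over $K$. The map $\pi$ is Lipschitz, and $\ip{\pi(y)}y+\phi(y)\le\ep$ if $\eta>0$ is small. Given an element of $\Sigma^\ep$, keep its control up to time $\tau$ and use $u=\pi(y)$ afterwards. By Gronwall's inequality, this defines a continuous path in $\Sigma^\ep$, parametrized by $\tau\in J$. All these paths have the same point at $\tau=0$. So $\Sigma^\ep$ is connected, and hence so is $\Sigma$. \hfill$\Box$

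\medskip
The memory of the equation is described by the generalized arcsine kernel
\[
\Lambda(t,s)=\frac{\sin\pi\gamma}{\pi}\,\frac{t^{1-\gamma}s^{\gamma-1}}{t+s},\qquad\int_0^\infty\Lambda(t,s)\,ds=1 .
\]

\begin{lemma}\label{L-restart}
Let $y=y_0+y_1t+I^qu$, where $u$ is bounded and is extended by $0$ to negative times. For $t_0\ge0$ put $\bar u(t)=\int_0^\infty\Lambda(t,s)u(t_0-s)\,ds$. Then, for $t\ge0$,
\[
y(t_0+t)=y(t_0)+ty'(t_0)+I^q[u(t_0+\cdot)-\bar u](t).
\]
\end{lemma}

\noindent\textbf{Proof.} Write $t^{1-\gamma}/(t+s)=t^{-\gamma}-st^{-\gamma}/(t+s)$. The beta integrals
\[
\int_0^t(t-\tau)^{\gamma-1}\tau^{-\gamma}d\tau=\frac\pi{\sin\pi\gamma},\qquad
\int_0^t\frac{(t-\tau)^{\gamma-1}\tau^{-\gamma}}{\tau+s}\,d\tau=\frac\pi{\sin\pi\gamma}s^{-\gamma}(t+s)^{\gamma-1}
\]
give $\Gamma(\gamma)I^\gamma[\Lambda(\cdot,s)](t)=s^{\gamma-1}-(t+s)^{\gamma-1}$. Hence $y'(t_0+t)-y'(t_0)=I^\gamma[u(t_0+\cdot)-\bar u](t)$, and it remains to integrate. \hfill$\Box$

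\section{Uniqueness results for FDVI}

We begin with the orders at which uniqueness is expected. The first theorem is of a known type (cf.\ \cite{SW,Ba}), and we include a proof for comparison with Section 4.

\begin{theorem}\label{T-int}
FDVI \eqref{FDVI} has exactly one solution if $0<q\le1$, or if $q=2$ and $K$ is a polytope.
\end{theorem}

\noindent\textbf{Proof.} Existence follows from Lemma \ref{L-fix}. Let $q\le1$, and let $w$ be the difference of the controls of two solutions. The VI gives $\ip w{I^qw}\le0$ a.e. For $q<1$, \eqref{pos} yields $w=0$. For $q=1$, integration yields $|I^1w|^2\le0$.

Let $q=2$. It suffices to show that $y(t_0)$ and $y'(t_0)$ determine the solution just after $t_0$. Put $K_1=\SOL(K,y(t_0))$, $K_2=\SOL(K_1,y'(t_0))$ and $z(t)=y(t_0+t)-y(t_0)-ty'(t_0)$. Since $K$ has finitely many vertices and $z=o(t)$, we have $z''\in\SOL(K_2,z)$ for small $t>0$. Let $p$ be the point of least norm in $K_2$. By \eqref{chain} applied to $K_2$,
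\[
\tfrac12|z'|^2=\min_{v\in K_2}\ip zv\le|p||z|,
\]
so $|z|\le|p|t^2/2$. Also $\ip{z''}p\ge|p|^2$, so $\ip zp\ge|p|^2t^2/2$. Together these give $z=pt^2/2$. \hfill$\Box$

\medskip
We return to $1<q<2$. The next lemma says that memory alone cannot restart a trajectory once all its coordinates are at rest. The weighted estimate is in the spirit of the multipliers of Zames and Falb \cite{ZF}.

\begin{lemma}\label{L-rest}
Let $K\in\cK^n$. If a solution of \eqref{FDVI} satisfies $y(t_0)=y'(t_0)=0$, then $y(t)=0$ for all $t\ge t_0$.
\end{lemma}

\noindent\textbf{Proof.} Put $z(t)=y(t_0+t)$ and $w=u(t_0+\cdot)-\bar u$. By Lemma \ref{L-restart}, $z'=I^\gamma w$. The weight $t^{\gamma-1}$ is decreasing, so \eqref{pos} and an integration by parts show that
\[
A:=\int_0^\tau t^{\gamma-1}\ip w{z'}\,dt\ge0\qquad(\tau>0).
\]
For $s>0$ let $g_s(t)=\phi(z(t))+\ip{u(t_0-s)}{z(t)}$. Then $g_s\ge0$ and $g_s(0)=0$. By \eqref{chain}, $\ip w{z'}=-\int_0^\infty\Lambda(t,s)g_s'(t)\,ds$. The derivatives $g_s'$ are uniformly bounded, so Fubini's theorem gives
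\[
\frac{\pi A}{\sin\pi\gamma}=-\int_0^\infty s^{\gamma-1}\int_0^\tau\frac{g_s'(t)}{t+s}\,dt\,ds
=-\int_0^\infty s^{\gamma-1}\left[\frac{g_s(\tau)}{\tau+s}+\int_0^\tau\frac{g_s(t)}{(t+s)^2}\,dt\right]ds .
\]
Thus $g_s(\tau)=0$ for a.e.\ $s$. For $s>t_0$ we have $g_s(\tau)=\phi(z(\tau))$, and $\phi$ vanishes only at $0$. \hfill$\Box$

\begin{theorem}\label{T-smooth}
Let $K\in\cK^n$ and $\phi\in C^2(R^n\setminus\{0\})$. Then \eqref{FDVI} has exactly one solution for all initial data. In particular, this holds for every $K\in\cK^1$.
\end{theorem}

\noindent\textbf{Proof.} Suppose that two trajectories $y,\tilde y$ agree on $[0,t_0]$. We show that they agree slightly beyond $t_0$. If $y(t_0)=y'(t_0)=0$, use Lemma \ref{L-rest}. Otherwise $|y(t_0+t)|,|\tilde y(t_0+t)|\ge ct$ for small $t$, with $c>0$. Since $\nabla\phi$ is homogeneous of degree zero, $|\nabla\phi(a)-\nabla\phi(b)|\le C|a-b|/|a|$ for $a,b\neq0$. Let
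\[
M=\sup_{0<t\le\tau}t^{-1}|y(t_0+t)-\tilde y(t_0+t)|<\infty .
\]
The controls differ by at most $CM$ on $(t_0,t_0+\tau)$, so $M\le C\tau^\gamma M$. Hence $M=0$ for small $\tau$. \hfill$\Box$

\section{Nonuniqueness results for FDVI}

We first construct a self-similar motion of the scalar relay that comes to rest. The variable $r$ is the time remaining until rest. For $\theta>1$ let $\sigma(s)=(-1)^j$ on $(\theta^j,\theta^{j+1})$, $j\in\mathbb Z$. For $r\in R$ put
\[
G(r,s)=(s-r)_+^\gamma-s^\gamma+\gamma rs^{\gamma-1},\qquad Y(r)=\frac1{\Gamma(q)}\int_0^\infty G(r,s)\sigma(s)\,ds .
\]
The integral converges absolutely, $Y\in C^1(R)$, and
\begin{equation}\label{ss}
Y(\theta r)=-\theta^qY(r).
\end{equation}

\begin{lemma}\label{L-profile}
There is $\theta>1$ such that the positive zeros of $Y$ are exactly the numbers $\theta^j$, they are simple, and $\sigma=-\sgn Y$ between them.
\end{lemma}

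\noindent\textbf{Proof.} Let $\theta^{-1}\le r\le1$. The function $\Psi(s)=(s-r)_+^q-s^q+qrs^\gamma$ has derivative $qG(r,s)$. It is $O(s^\gamma)$ at $0$ and $O(s^{q-2})$ at infinity. Hence $\Gamma(q+1)Y(r)=-2\sum_j(-1)^j\Psi(\theta^j)$. Summing the geometric series for $j<0$ and for $j\ge0$ gives
\begin{equation}\label{P}
\Gamma(q+1)Y(r)=-2P(r),\qquad P(r)=\sum_{i\ge0}\frac{d_ir^i}{1+\theta^{q-i}} .
\end{equation}
As $\theta\to\infty$, $P(1)\to\sum_{i\ge2}d_i=\gamma>0$. Put $L=\log\theta$ and $x_i=(i-q)L/2$. Since $\sum d_i=\sum d_ix_i=0$,
\[
2P(1)=\sum_{i\ge0}d_i(\tanh x_i-x_i).
\]
After division by $L^3$, the $i$th term tends to $-d_i(i-q)^3/24$ as $L\to0$. The terms with $i\ge2$ are negative and $\sum d_ii^3=\infty$, so $P(1)<0$ for small $L$. We may therefore choose $\theta$ with $P(1)=0$. Then $P(\theta^{-1})=0$ by \eqref{ss}. The function $P$ is strictly convex, so it is negative between these two zeros and has nonzero derivative at both. Since $\sigma=-1$ on $(\theta^{-1},1)$, the lemma follows from \eqref{ss}. \hfill$\Box$

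\medskip
This $\theta$ is fixed from now on. We define the windows
\[
W_k(\ep)=\{t>0:|\log t-2k\log\theta|\le\ep\},\quad k\in\mathbb Z,\qquad W(\ep)=\bigcup_kW_k(\ep).
\]
If the control is switched off at the moment of rest, the subsequent motion is $Y(-t)$. The next lemma describes its peaks.

\begin{lemma}\label{L-peak}
Let $\Xi(t)=\Gamma(q+1)t^{-q}Y(-t)$ for $t>0$. There are arbitrarily small $\ep>0$ for which one can find $\ell\in R$ and $a>0$ such that $\Xi>\ell$ in the interior of $aW(\ep)$ and $\Xi<\ell$ outside $aW(\ep)$.
\end{lemma}

\noindent\textbf{Proof.} The function $\Xi$ is real analytic and $\Xi(\theta t)=-\Xi(t)$. We have $\partial_t^2G(-t,s)=\gamma(\gamma-1)(t+s)^{\gamma-2}$ and
\begin{equation}\label{Lap}
\Gamma(2-\gamma)(t+s)^{\gamma-2}=\int_0^\infty\lambda^{1-\gamma}e^{-\lambda t}e^{-\lambda s}\,d\lambda .
\end{equation}
The Laplace transform is injective, so $\Xi\not\equiv0$. Hence $\Xi$ is not constant.

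We claim that $\Xi$ attains its maximum only once in each period $[t,\theta^2t)$. Otherwise, for some $\ell$, the function $\Xi-\ell$ changes sign at least four times per period. For an integer $M\geq1$ put
\[
F_M(t)=q\int_{\theta^{-M}}^{\theta^M}G(-t,s)(\sigma(s)+\ell)\,ds .
\]
The same integral over $(0,\infty)$ equals $t^q(\Xi(t)-\ell)$. By homogeneity and absolute convergence, $t^{-q}F_M$ is as close to $\Xi-\ell$ as we wish on $[\theta^{M_0-M},\theta^{M-M_0}]$, if $M_0$ is large, independently of $M$. So $F_M$ has at least $4M-O(1)$ positive zeros. Since $F_M(0)=F_M'(0)=0$, Rolle's theorem gives as many for $F_M''$. But the Laplace transform of a nonzero function has no more real zeros than the function has sign changes \cite[Part V, Chapter 1]{PSz}. Applying this rule twice through \eqref{Lap}, we see that $F_M''$ has at most $2M$ positive zeros. For large $M$ this is a contradiction.

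By analyticity, $\Xi$ is strictly monotone on each side of a maximum point, near that point. Taking $\ell$ slightly below the maximum completes the proof. \hfill$\Box$

\medskip
The motion $Y$ has an infinite past. We now show that a finite number of constant forces can replace that past. The density argument in Step 2 is of the kind introduced by Dipierro, Savin and Valdinoci \cite{DSV} and adapted to Caputo derivatives by Bucur \cite{Bu}.

\begin{lemma}\label{L-prep}
There is $b\in L^\infty(0,3)$ such that, with $x=I^qb$:
\begin{enumerate}[(i)]
\item on $(0,2)$, $b$ is a step function with finitely many steps;
\item $b(t)\in\SOL([-1,1],x(t))$ for a.e.\ $t\in(2,3)$, and $x(3)=x'(3)=0$;
\item $\displaystyle\frac1{\Gamma(q)}\int_0^3(3+s-t)^\gamma b(t)\,dt=Y(-s)+O(s^2)$ as $s\downarrow0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} In the variable $r=3-t$, the operator $I^q$ becomes
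\[
\cJ f(r)=\frac1{\Gamma(q)}\int_0^3(s-r)_+^\gamma f(s)\,ds .
\]
Let $m\ge3$ be an integer, let $N=m-\frac12$, and put $E=\{r\in(0,1):|Y(r)|\le\eta r^N\}$. We shall choose $m$ large and then $\eta>0$ small. Call a measurable $w$ admissible if $|w|\le2$ and $w=0$ outside $E$. There are three steps.

\textbf{Step 1.} We estimate $\cJ w$ modulo a polynomial.

By Lemma \ref{L-profile} and \eqref{ss}, for small $\eta$ the set $\{r>0:|Y(r)|\le\eta r^q\}$ is a disjoint union of intervals $\theta^jU$, with $1\in U\subset[\theta^{-1/2},\theta^{1/2}]$. This set contains $E$. On it $|Y'|\ge c_0r^\gamma$, where $c_0>0$ depends only on $Y$. If $N\eta\le c_0/2$, then $|(r^{-N}Y)'|\ge c_0r^{\gamma-N}/2$ there. Consequently $\int_{E\cap\theta^jU}s^{\gamma-N}ds\le4\eta/c_0$. Summing over $j$ gives
\begin{equation}\label{E}
\int_Es^{\gamma-N}\min(r/s,s/r)^{1/2}\,ds\le C_0\eta\qquad(r>0),
\end{equation}
with $C_0$ independent of $m$ and $\eta$. In particular, $\int_Es^{\gamma-m+1}ds<\infty$. So for admissible $w$ we can define
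\[
\Pi w(r)=\frac1{\Gamma(q)}\int_Es^\gamma\Bigl(1-\sum_{i=1}^{m-1}\beta_i(r/s)^i\Bigr)w(s)\,ds .
\]
The coefficients of this polynomial are bounded and weakly continuous on the admissible set.

Let $R_m(x)=(1-x)_+^\gamma-1+\sum_{i=1}^{m-1}\beta_ix^i$. For $0\le x\le1$ it equals $-\sum_{i\ge m}\beta_ix^i$. For $x\ge1$ it equals $\sum_{i<m}\beta_i(x^i-1)-\sum_{i\ge m}\beta_i$, and $x^i-1\le\frac i{m-1}x^{m-1}$ for $i<m$. Hence
\[
|R_m(x)|\le\rho_m\min(x^m,x^{m-1}),\qquad\rho_m=\sum_{i\ge1}\beta_i\min\Bigl(1,\frac i{m-1}\Bigr)\longrightarrow0\quad(m\to\infty).
\]
Fix $m$ with $4C_0\rho_m\le\Gamma(q)$, and then fix $\eta$ so that \eqref{E} holds. For admissible $w$ and $r\in[0,1]$ we obtain
\begin{equation}\label{rem}
|\cJ w(r)-\Pi w(r)|\le\frac2{\Gamma(q)}\int_Es^\gamma|R_m(r/s)|\,ds\le\frac\eta2r^N .
\end{equation}

\textbf{Step 2.} We cancel the polynomial with a step function.

The functions $\cJ f$, with $f$ a step function supported in $[2,3]$, are dense in $C^m[0,1]$. Indeed, suppose a continuous functional $\psi$ annihilates them. Then
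\[
\psi\bigl((s-\cdot)^\gamma\bigr)=s^\gamma\Bigl(\psi(1)-\sum_{i\ge1}\beta_i\psi(r^i)s^{-i}\Bigr)=0\qquad(2<s<3).
\]
Thus $\psi$ vanishes on polynomials, and $\psi=0$.

A dense subspace is mapped onto $R^m$ by the Taylor coefficients at $0$ of orders $0,\dots,m-1$. After a small correction, an approximant can therefore be required to match these coefficients exactly. Approximate in this way the monomials $1,\dots,r^{m-1}$ and the function $Y-\cJ\sigma$, which is smooth on $[0,1]$. By linearity and Taylor's formula, we get step functions $f_w$ supported in $[2,3]$, depending affinely on the coefficients of $\Pi w$, such that
\[
|\cJ f_w-(Y-\cJ\sigma)+\Pi w|(r)\le\frac\eta2r^m\qquad(0\le r\le1)
\]
for all admissible $w$. Together with \eqref{rem}, this gives
\begin{equation}\label{shadow}
|\cJ(\sigma+w+f_w)(r)-Y(r)|\le\eta r^N\qquad(0\le r\le1).
\end{equation}

\textbf{Step 3.} We solve the VI.

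Apply Lemma \ref{L-fix} on $[0,1]$, with $K(r)=[-1,1]$ on $E$ and $K(r)=\{\sigma(r)\}$ elsewhere. Take $\mathcal Yu=\cJ(\sigma+w+f_w)$, where $w=u-\sigma$ is extended by $0$. Outside $E$, \eqref{shadow} shows that $\mathcal Yu$ has the sign of $Y$. So the resulting $u$ belongs to $\SOL([-1,1],\mathcal Yu)$ a.e.\ on the whole of $(0,1)$.

Set $b(t)=(\sigma+w+f_w)(3-t)$. Then (i) holds. So does (ii), since $x(3-r)=O(r^q)$. As $x(3)=x'(3)=0$, the left side of (iii) equals $\Gamma(q)^{-1}\int_0^3G(-s,r)b(3-r)\,dr$. Now $|G(-s,r)|\le s^2r^{\gamma-2}$, and $r^{\gamma-2}$ is integrable on $E\cup(1,\infty)$. This proves (iii). \hfill$\Box$

\medskip
The last ingredient is a train of short alternating pulses whose fractional integral opposes each pulse. Self-similar alternating pulses are the device behind Stewart's counterexample \cite{St}. We need a version that tolerates errors at the edges of the pulses.

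\begin{lemma}\label{L-pulse}
For every sufficiently small $\ep>0$ there are $0<\ep_-<\ep<\ep_+<\log\theta$ and $\mu>0$ with the following property. Let $a>0$, and let $w$ be measurable with $|w|\le1$, $w=(-1)^k$ on each $aW_k(\ep_-)$, and $w=0$ outside $aW(\ep_+)$. Then
\[
(-1)^kI^qw(t)\le-\mu t^q\qquad\text{for }t\in aW_k(\ep_-),\ k\in\mathbb Z .
\]
\end{lemma}

\noindent\textbf{Proof.} By scaling we may take $a=1$ and $k=0$. Let $w_\ep=\sum_k(-1)^k1_{W_k(\ep)}$. On $W_0(\ep)$, the pulse with $k=0$ contributes $O(\ep^q)$ to $I^qw_\ep$. Hence, uniformly on $W_0(\ep)$ as $\ep\to0$,
\begin{equation}\label{H}
\frac{\Gamma(q)}{2\ep}I^qw_\ep\longrightarrow\sum_{k\ge0}(-\theta^{-2})^k(1-\theta^{-2k})^\gamma
=\frac1{1+\theta^{-2}}-\sum_{i\ge1}\frac{\beta_i}{1+\theta^{-2-2i}}<0 .
\end{equation}
The last inequality holds because $\sum\beta_i=1$. Also $|I^q(w-w_\ep)|\le C(\ep_+-\ep_-)$ on $W_0(\ep)$. It suffices to take $\ep_\pm$ close to $\ep$. \hfill$\Box$

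\medskip
Since $I^qw(t)$ depends only on the past, the lemma also applies to functions given on an interval $(0,s_0)$. We can now prove the main result.

\begin{theorem}\label{T-main}
Let $1<q<2$, $n\ge3$ and $T>0$. There are a polytope $K\in\cK^n$ and $y_0,y_1\in R^n$ for which FDVI \eqref{FDVI} has a continuum of solutions.
\end{theorem}

\noindent\textbf{Proof.} Taking a product with a cube reduces the problem to $n=3$, and by scaling we may take $T=4$. By Lemma \ref{L-basic}, it is enough to find two solutions on some interval $[0,3+s_0]$. Write $y=(x,z,\zeta)$. There are three steps.

\textbf{Step 1.} We define the polytope and the motion on $[0,3]$.

Fix $\ep,\ell,a$ from Lemma \ref{L-peak}, with $\ep$ small enough for Lemma \ref{L-pulse}, and take $\ep_\pm,\mu$ from that lemma. By periodicity there is $h\in(0,1)$ with
\begin{equation}\label{gap}
\Xi-\ell\ge3h\ \text{ on }aW(\ep_-),\qquad\Xi-\ell\le-3h\ \text{ outside }aW(\ep_+).
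\end{equation}
Take $b$ and $x$ from Lemma \ref{L-prep}. Let $0=\tau_0<\dots<\tau_p=2$ be such that $b=b_i$ on $(\tau_{i-1},\tau_i)$, and put $\tau_{p+1}=3$. We use large parameters $B,V$ and a vector $\delta\in[0,1/(2p)]^p$. Define heights $\kappa_i\in[\frac12,1]$ by $\kappa_{p+1}=1$ and $\kappa_{i+1}-\kappa_i=\delta_i$. Put
\begin{align*}
K_i&=\{(b_i,\,iB,\,\kappa_i)\}\quad(1\le i\le p),\qquad K_{p+1}=[-1,1]\times\{((p+1)B,\,1)\},\\
\Delta&=\{(-\ell+h\nu,\ (p+1)B+hw,\ -1):\nu\ge0,\ \nu+|w|\le1\}.
\end{align*}
Let $K$ be the convex hull of $K_1,\dots,K_{p+1}$, the triangle $\Delta$, and the octahedron $\{|v_1|+|v_2|+|v_3|\le\frac14\}$.

Set $u(t)=(b(t),iB,\kappa_i)$ on $(\tau_{i-1},\tau_i)$ for $1\le i\le p+1$. Choose $y_0,y_1$ so that $y=y_0+y_1t+I^qu$ satisfies
\[
y(3)=0,\qquad y'(3)=(0,0,V).
\]
The first coordinate is then the function $x$ of Lemma \ref{L-prep}. The second is $z=BZ$, where $Z$ is $\Gamma(q+1)^{-1}\sum_{i=0}^p(t-\tau_i)_+^q$ minus its tangent line at $t=3$. Since $Z$ is strictly convex, the function $\varrho(t)=Z(t)/(3-t)$ is positive and has a continuous negative derivative on $[0,3)$. Finally, $\zeta(t)+V(3-t)$ vanishes at $t=3$ and has a Lipschitz constant independent of $B,V,\delta$. In particular, $\zeta<0$ on $[0,3)$ for large $V$.

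\textbf{Step 2.} We choose $B,V,\delta$ so that $(y,u)$ is a solution on $[0,3]$.

Let $M_i(t)=\min_{v\in K_i}\ip{y(t)}v$. For $1\le i\le p$ and $0\le t<3$,
\[
M_{i+1}-M_i=e_i+B^2Z-\delta_i|\zeta|,
\]
where $e_i=(b_{i+1}-b_i)x$ for $i<p$ and $e_p=-|x|-b_px$. The functions $e_i/(3-t)$ are bounded on $[0,3)$ and Lipschitz on $[0,\frac52]$. Therefore
\[
\varrho_i:=\frac{V(e_i+B^2Z)}{B^2|\zeta|}\longrightarrow\varrho\qquad(B,V\to\infty),
\]
uniformly on $[0,3)$ and in the Lipschitz norm on $[0,\frac52]$. The convergence is uniform in $\delta$. For all large $B,V$, the function $\varrho_i$ is thus positive and strictly decreasing on $[0,\frac52]$, and smaller than $\varrho_i(2)$ on $[\frac52,3)$.

Fix such a $B$. For large $V$, the continuous map $\delta\mapsto(B^2\varrho_i(\tau_i)/V)_{i\le p}$ sends $[0,1/(2p)]^p$ into itself. Take $\delta$ to be a fixed point, which exists by Brouwer's theorem. Then
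\[
M_{i+1}(t)-M_i(t)=\frac{B^2|\zeta(t)|}V\bigl(\varrho_i(t)-\varrho_i(\tau_i)\bigr)
\]
has the sign of $\tau_i-t$. So on $(\tau_{i-1},\tau_i)$ the smallest of $M_1,\dots,M_{p+1}$ is $M_i$. Moreover $M_i=\ip yu$ a.e.\ there; for $i=p+1$ this is Lemma \ref{L-prep}(ii).

It remains to compare with the triangle and the octahedron. We have $|x|+|z|\le C(3-t)$, with $C$ independent of $V$. If $V$ was chosen large enough, then on $[0,3)$ we have $\ip yu\le-|\zeta|/3$, while $\ip yv>0$ on $\Delta$ and $\ip yv\ge-|\zeta|/4$ on the octahedron. Hence $u\in\SOL(K,y)$ a.e.\ on $[0,3]$.

\textbf{Step 3.} We continue the solution in two ways.

Extend $u$ to times $3+s$ by any control with values in $\Delta$, described by functions $\nu(s),w(s)$. By Lemma \ref{L-prep}(iii), and because the formula for $Z$ is smooth near $t=3$,
\begin{equation}\label{future}
\begin{aligned}
x(3+s)&=\frac{s^q}{\Gamma(q+1)}(\Xi(s)-\ell)+hI^q\nu(s)+O(s^2),\\
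z(3+s)&=hI^qw(s)+O(s^2),\qquad\zeta(3+s)=Vs+O(s^q).
\end{aligned}
\end{equation}
The error terms do not depend on $\nu,w$, and $|I^q\nu|,|I^qw|\le s^q/\Gamma(q+1)$. The triangle $\Delta$ is the face of the polytope $K$ on which the third coordinate is least. By \eqref{gap} and \eqref{future}, there is $s_0>0$, independent of $\nu,w$, such that for $0<s<s_0$ we have $\SOL(K,y)=\SOL(\Delta,y)$ and
\[
x>0\ \text{ if }s\in aW(\ep_-),\qquad x<-|z|\ \text{ if }s\notin aW(\ep_+).
\]
The VI on $\Delta$ asks us to minimize $\nu x+wz$. Its solution is $(\nu,w)=(1,0)$ if $x<-|z|$. It is $(0,-\sgn z)$ if $x>0$ and $z\ne0$.

Fix $\iota\in\{1,-1\}$. By Lemma \ref{L-fix}, there is a control on $(0,s_0)$ that has $(\nu,w)=(0,\iota(-1)^k)$ on each $aW_k(\ep_-)$ and solves the VI on $\Delta$ at almost all other times. Then $w=0$ outside $aW(\ep_+)$, so Lemma \ref{L-pulse} applies to $\iota w$. After decreasing $s_0$, it gives
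\[
\iota(-1)^kz(3+s)\le-h\mu s^q+O(s^2)<0\qquad\text{for }s\in aW_k(\ep_-),\ s<s_0 .
\]
Hence the prescribed values also solve the VI. The two choices of $\iota$ give two different solutions with the same initial data. \hfill$\Box$

\begin{remark}
By Theorems \ref{T-int} and \ref{T-main}, for $n\ge3$ and $0<q\le2$, uniqueness holds for all polytopes and all initial data if and only if $q\le1$ or $q=2$.
\end{remark}

The data in Theorem \ref{T-main} are chosen so that several events occur at the same instant. For general convex bodies no such tuning is needed. To prove this we use the fact that a scalar relay comes to rest in finite time. Statements of this kind occur in fractional sliding mode control (see, e.g., \cite{MPS}). We prove the form that we need by a De Giorgi iteration.

\begin{lemma}\label{L-finite}
Let $K=[-1,1]$ and $t_1>0$. If $|y_0|+|y_1|$ is small enough, the solution of \eqref{FDVI} vanishes for $t\ge t_1$.
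\end{lemma}

\noindent\textbf{Proof.} By scaling and Lemma \ref{L-rest}, it suffices to prove that $y=0$ on $[\frac32,\frac52]$. By Lemmas \ref{L-basic}(ii) and \ref{L-rest}, $\|y\|_{C^1[0,3]}$ tends to $0$ with the data.

Extend $y$ by $0$ to $t<0$. Let $D^q$ be convolution with the distribution $t_+^{-q-1}/\Gamma(-q)$, whose symbol is $(i\omega)^q$. For $t>0$,
\[
D^qy=u+\frac{y_0t^{-q}}{\Gamma(1-q)}+\frac{y_1t^{1-q}}{\Gamma(2-q)} .
\]
Put $J_k=\{|t-2|\le\frac12+2^{-k-1}\}$. Choose smooth $0\le\chi_k\le1$, supported in the interior of $J_k$ and equal to $1$ on $J_{k+1}$, with $|\chi_k^{(i)}|\le C2^{ik}$ for $i\le3$. Let $z_k=\chi_ky$ and $A_k=\|z_k\|_{H^1}^2$. We have $y-z_k=(y-z_0)+\sum_{j<k}(z_j-z_{j+1})$, and $z_j-z_{j+1}$ vanishes on $J_{j+2}$. Estimating the kernel and its derivative, we find that on $J_{k+2}$
\begin{equation}\label{tail}
D^qz_k=u+f_k,\qquad|f_k|+2^{-k}|f_k'|\le C\|y\|_{C^1[0,3]}+C\sum_{j<k}8^jA_j^{1/2}.
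\end{equation}
Suppose that the right side of this inequality is at most $\frac12$. Testing the equation with $z_{k+2}$ and using $uy=-|y|$ gives
\[
\tfrac12\|z_{k+2}\|_{L^1}\le\|z_k\|_{H^1}\|z_{k+2}\|_{H^1}\le C2^kA_k .
\]
Write $\chi=\chi_{k+3}$ and $z=z_{k+3}=\chi z_k$. Then $D^qz=\chi(u+f_k)+g$, where $g=D^q(\chi z_k)-\chi D^qz_k$. The inequality $|(i\omega)^q-(i\omega')^q|\le C(1+|\omega-\omega'|)^2(1+|\omega'|)$ and Young's inequality give $\|g\|_{L^2}\le C\|\chi\|_{H^3}\|z_k\|_{H^1}$. In particular, $z\in H^q$. Since $uz'=-|z|'$ a.e., testing with $z'$ gives
\[
\cos\frac{\pi\gamma}2\int|\omega|^{q+1}|\hat z|^2\,d\omega=\int\chi'|z|-\int(\chi f_k)'z+\int gz'\le C^{k+1}A_k .
\]
Thus $\|z\|^2_{H^{(q+1)/2}}\le C^{k+1}A_k$ and $\|z\|_{H^{-1}}\le C\|z\|_{L^1}\le C^{k+1}A_k$. Interpolation yields
\[
A_{k+3}\le C_1^{k+1}A_k^{1+\kappa},\qquad\kappa=\frac{q-1}{q+3}.
\]
Take $M\ge256$ with $M^\kappa\ge C_1$. Take $\eta>0$ so small that $C_1M^3\eta^\kappa\le1$ and that the bounds $A_j\le\eta M^{-j}$ make the last term of \eqref{tail} at most $\frac14$. For small data these bounds hold for $j\le2$, and the other term on the right of \eqref{tail} is also at most $\frac14$. By induction, $A_k\le\eta M^{-k}$ for all $k$. Hence $y=0$ on $\bigcap_kJ_k=[\frac32,\frac52]$. \hfill$\Box$

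\begin{theorem}\label{T-open}
Let $1<q<2$, $n\ge3$ and $T>0$. There are $K\in\cK^n$ and a nonempty open set of data $(y_0,y_1)\in R^{2n}$, for each of which FDVI \eqref{FDVI} has a continuum of solutions.
\end{theorem}

\noindent\textbf{Proof.} Again we may take $n=3$, and now $T=2$. Write $y=(z,\zeta,e)$. Fix $\ep,\ep_\pm,\mu$ as in Lemma \ref{L-pulse}, and fix $0<\nu<\gamma$. Put
\[
c(\lambda)=\Bigl(-\frac{\lambda^\nu}\nu,\ 1-\frac{\lambda^{1+\nu}}{1+\nu}\Bigr),\qquad\Omega=\{0\}\cup(W(\ep)\cap(0,1]).
\]
Let $K$ be the convex hull of the compact set
\[
K^0=\{(0,c(\lambda)):0\le\lambda\le1\}\cup\{(\pm1,c(\lambda)):\lambda\in\Omega\}\cup\{|v|\le\tfrac14\}.
\]
Then $\SOL(K,y)$ is the convex hull of the minimizers of $\ip y\cdot$ in $K^0$. We shall only consider points with $e<0$ and $|y|\le2|e|$, for which the small ball contains no minimizer. With $\varrho=\zeta/|e|$,
\begin{equation}\label{curve}
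\ip{c(\lambda)}{(\zeta,e)}=e+|e|\Bigl(\frac{\lambda^{1+\nu}}{1+\nu}-\frac{\varrho\lambda^\nu}\nu\Bigr).
\end{equation}
For $\varrho\le1$, this has its unique minimum at $\lambda=\max(\varrho,0)$.

\textbf{Step 1.} We follow the motion until $\zeta$ vanishes.

Take data close to $y_0=(0,-1,-10)$, $y_1=(0,1,0)$. Up to the time $t_*=-\zeta(0)/\zeta'(0)$, which is close to $1$, we obtain a solution with control $(u_1,0,1)$, where $(z,u_1)$ solves \eqref{FDVI} for the set $[-1,1]$. Let $t_1>0$ be small. By Lemma \ref{L-finite}, $z=0$ on $[t_1,t_*]$ if the neighbourhood of data is small enough. Lemma \ref{L-restart} at time $t_1$ then gives
\[
|u_1(t)|\le\int_0^{t_1}\Lambda(t-t_1,s)\,ds\le C\Bigl(\frac{t_1}{t-t_1}\Bigr)^\gamma\qquad(t_1<t<t_*).
\]
Choose $t_1$ so that $|u_1|\le\mu/4$ on $[\frac12,t_*]$. This fixes the open set of data.

\textbf{Step 2.} We continue the solution in two ways.

Extend the control to times $t_*+s$ by any function with values in $K$, and let $w(s)$ be its first coordinate. In Lemma \ref{L-restart} at time $t_*$, we have $|\bar u_1(s)|\le\mu/2$ for small $s$. So, uniformly in the control as $s\downarrow0$,
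\begin{equation}\label{future2}
|z(t_*+s)-I^qw(s)|\le\frac\mu2s^q,\qquad\varrho=\frac sa(1+o(1)),\qquad a=\frac{|e(t_*)|}{\zeta'(0)} .
\end{equation}
The bracket in \eqref{curve} is homogeneous of degree $1+\nu$ in $(\lambda,\varrho)$, while $z=O(s^q)=o(\varrho^{1+\nu})$. Hence every minimizer in $K^0$ has $\lambda=(s/a)(1+o(1))$. For small $s$ it follows that every point of $\SOL(K,y)$ has first coordinate $0$ if $s\notin aW(\ep_+)$. It has first coordinate $-\sgn z$ if $s\in aW(\ep_-)$ and $z\neq0$.

Fix $\iota\in\{1,-1\}$. Apply Lemma \ref{L-fix} on a short interval, with the face $K\cap\{v_1=\iota(-1)^k\}$ on $aW_k(\ep_-)$ and with $K$ elsewhere. Lemma \ref{L-pulse} applies to $\iota w$, and \eqref{future2} gives $\iota(-1)^kz<0$ on $aW_k(\ep_-)$. There $\SOL(K,y)$ lies in the prescribed face, so the VI on that face and the VI on $K$ have the same solutions. The two choices of $\iota$ give different solutions of \eqref{FDVI}, and Lemma \ref{L-basic} completes the proof. \hfill$\Box$

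\section{Stability results for FDVI}

As in \cite{Wu}, we treat the constraint set as a parameter and understand stability as semicontinuity of the solution map. Here this map is $\Sigma$, defined on $\cK^n\times R^n\times R^n$. It is u.s.c.\ by Lemma \ref{L-basic}. The space $\cK^n$ is open in the complete space of nonempty compact convex sets, so it is a Baire space.

\begin{theorem}\label{T-stab}
Let $1<q<2$.
\begin{enumerate}[(i)]
\item The map $\Sigma$ is l.s.c.\ at $(K,y_0,y_1)$ if and only if $\Sigma(K,y_0,y_1)$ is a singleton.
\item There is a dense $G_\delta$ set $\mathcal G\subset\cK^n$ such that $\Sigma$ is single-valued and continuous at every point of $\mathcal G\times R^{2n}$.
\item Let $n\ge4$. The polytopes at which l.s.c.\ fails for some initial data are dense in $\cK^n$. So are the bodies at which it fails on a nonempty open set of initial data.
\end{enumerate}
\end{theorem}

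\noindent\textbf{Proof.} Bodies whose support function is smooth away from $0$ are dense in $\cK^n$ \cite[Section 3.4]{Sch}. For them $\Sigma$ is single-valued, by Theorem \ref{T-smooth}.

(i) A u.s.c.\ map with nonempty values is continuous wherever its value is a singleton. Conversely, let $K_j\to K$ be bodies with smooth support functions, and let $y^j$ be their trajectories with data $y_0,y_1$. Lower semicontinuity forces $y^j$ to converge to every element of $\Sigma(K,y_0,y_1)$, so there is only one.

(ii) Let $\mathcal G_j$ consist of those $K$ for which $\operatorname{diam}\Sigma(K,y_0,y_1)<1/j$ whenever $|y_0|+|y_1|\le j$. Its complement is closed by Lemma \ref{L-basic}(ii), and it contains the dense family above. Take $\mathcal G=\bigcap_j\mathcal G_j$ and use (i).

(iii) Given $K\in\cK^n$, let $p$ be a point of $K$ of largest norm. Let $K_*$ be a set from Theorem \ref{T-main} or Theorem \ref{T-open} in the hyperplane $p^\perp\cong R^{n-1}$. Put
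\[
K_\eta=\operatorname{conv}\bigl(K\cup((1+\eta)p+\eta K_*)\bigr).
\]
Then $K_\eta\to K$ as $\eta\downarrow0$. Write $y=-\lambda p+y^\perp$ with $\lambda>0$ and $y^\perp\in p^\perp$. On $K$ we have $\ip yv\ge-\lambda|p|^2-C|y^\perp|$. On the added set we have $\ip yv\le-\lambda(1+\eta)|p|^2+C|y^\perp|$. Hence, if $\lambda>C_\eta|y^\perp|$,
\[
\SOL(K_\eta,y)=(1+\eta)p+\eta\,\SOL(K_*,y^\perp).
\]
The controls are bounded. So if $y^\perp(0)$ and $y_1$ stay in a bounded set and $\lambda(0)$ is large, the condition $\lambda>C_\eta|y^\perp|$ holds throughout $J$. The problem for $y^\perp/\eta$ is then exactly \eqref{FDVI} for $K_*$, and nonuniqueness carries over to $K_\eta$. An open set of such data for $K_*$ gives an open set for $K_\eta$. If $K$ and $K_*$ are polytopes, so is $K_\eta$. Since polytopes are dense in $\cK^n$, both assertions follow from (i). \hfill$\Box$

\begin{remark}\label{R-lsc}
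Under the hypotheses of \cite[Theorem 4.1]{Wu}, the solution map considered there is l.s.c., by the standard argument for set-valued contractions (cf.\ \cite{Lim}). Take a convergent sequence of parameters and a solution $(y,u)$ at the limit. For large $j$, the operators $\widetilde\Phi_j$ of \cite[Lemma 4.2]{Wu} are compact-valued contractions with a common constant $\lambda<1$. The solutions of the perturbed VIs along $y$ converge uniformly to $u$, by compactness, continuity of the data and uniqueness for the limiting VI. Keeping the same selection of the fuzzy term, we get $d(y,\widetilde\Phi_j(y))\to0$. Successive approximation yields fixed points $y^j$ with $\|y^j-y\|_C\le d(y,\widetilde\Phi_j(y))/(1-\lambda)$. Their controls converge to $u$ by the Lipschitz estimate in \cite[Lemma 4.1]{Wu}.

For the initial value problem, stability is lost when the modulus of monotonicity tends to zero. Adding $S(u)=\xi u$ to the VI in \eqref{FDVI} gives a Lipschitz equation, with a unique solution, for each $\xi>0$. For the data of Theorems \ref{T-main} and \ref{T-open}, the solution map is therefore not l.s.c.\ at $\xi=0$.
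\end{remark}

\section{Examples}

\begin{example}
Let $q=3/2$, the order that occurs for viscoelastic rods \cite{PeS}. With $\lambda=\sqrt\theta$, formula \eqref{P} becomes
\[
P(1)=\frac12-\frac{15}{8(1+\lambda)}+\frac{15}{16(1+\lambda^3)}-\sum_{i\ge4}\frac{d_i}{1+\lambda^{2i-3}},\qquad\sum_{i\ge4}d_i=\frac1{16}.
\]
This is about $-0.006$ at $\lambda=2.2$ and about $0.003$ at $\lambda=2.3$, and there is a root with $\theta\approx5.15$. For this root, each main switching before $t=3$ in Theorem \ref{T-main} divides the remaining time by about $5.15$. After $t=3$, the windows recur with ratio $\theta^2\approx26.5$, and the limit in \eqref{H} is about $-0.036$. These values are not used in the proofs.
\end{example}

\begin{example}
Restore the fuzzy term of \eqref{Wu}, and consider
\[
{}^C_0D_t^qy\in[\omega]_\alpha+u,\qquad u\in\SOL(K,y),\qquad y(0)=y_0,\quad y'(0)=y_1,
\]
where $[\omega]_\alpha$ is the closed ball of radius $1-\alpha$ about $0$. By the argument of Lemma \ref{L-basic}(ii), the sets of trajectories are compact and decrease to $\Sigma(K,y_0,y_1)$ as $\alpha\uparrow1$. If $K$ is the unit ball, or any body in $\mathcal G$, their diameters tend to $0$. For the data of Theorems \ref{T-main} and \ref{T-open}, the diameters stay above a positive constant. The uncertainty in the trajectory then persists as the uncertainty in the force vanishes.
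\end{example}

\section{Conclusions}

For every order $q\in(1,2)$ we have shown that: (i) an unforced FDVI over a polytope in $R^3$ can have a continuum of solutions, which is impossible for $q\le1$ and $q=2$; (ii) over a general convex body this can happen on an open set of initial data; (iii) a smooth support function restores uniqueness, and a generic body gives a well-posed problem; (iv) l.s.c.\ of the solution map is equivalent to uniqueness, and fails on a dense set of bodies when $n\ge4$.

Our methods leave three questions open. The first is uniqueness for polygons in the plane. The second is whether, for a fixed polytope, almost all initial data give a unique solution. The third is whether Theorem \ref{T-main} has an analogue for unilateral contact with analytic forcing, where $K$ is a cone.

\end{document}
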